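# On Lifting the Schatten p-Quasi-Norm to the Nuclear Norm, and Nonlinear Embeddings between Schatten Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

For vectors and $0<p<1$, a nonlinear change of variables turns $\|x-y\|_p^p$ into an $\ell_1$ distance. In the first part of this paper we show that this reduction to $p=1$ has no matrix analogue. For fixed $p\in(0,1)$, the least distortion with which $\|X-Y\|_p^p$ on $n\times n$ matrices can be represented as a nuclear norm distance, in any dimension, has order $n^{1-p/2}$. We also compute the limiting distortion for every continuous concave penalty on singular values, and draw a consequence for low-rank recovery. In the second part we treat all Schatten classes $S_p$ and $S_q$ with $0<p<\infty$ and $1\le q<\infty$. For $p\ne2$, no snowflake of $S_p$ embeds bi-Lipschitzly into $S_q$, and we find the sharp order of the distortion. Finite subsets of $S_p$ embed into $S_q$ coarsely or uniformly, with common moduli, if and only if $p=q$, $p=2$ or $q<p<2$.

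**Keywords and Phrases:** Schatten p-quasi-norm, nuclear norm, concave functions of singular values, snowflake, coarse embedding, low-rank matrix recovery

**Subject Classifications:** 15A60; 46B85; 46L52; 47B10

## 1 Introduction

Let $\mathbb M_n=\mathbb R^{n\times n}$, and let $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$ be the singular values of $X$. Write $\|X\|_p^p=\sum_i\sigma_i^p(X)$, and let $S_p$ be the space of compact operators on real $\ell_2$ for which this sum is finite. A standard way to recover a low-rank matrix $X_0$ from linear measurements $\mathcal A(X_0)\in\mathbb R^\ell$ is to solve
$$\text{minimize } \|X\|_p^p\quad\text{subject to}\quad\mathcal A(X)=\mathcal A(X_0),\tag{1}$$
where $0<p\le1$. The case $p=1$ is nuclear norm minimization.

The theory of (1) has grown by transferring facts from vectors to matrices, and from $p=1$ to $p<1$. The main example is the inequality
$$\sum_{i=1}^k|f(\sigma_i(A))-f(\sigma_i(B))|\le\sum_{i=1}^kf(\sigma_i(A-B))\tag{2}$$
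for concave $f:\mathbb R_+\to\mathbb R_+$ with $f(0)=0$. It originates in a conjecture of Oymak, Mohan, Fazel and Hassibi [14]. See Yue and So [22] and Foucart [5] for $k=n$, and Audenaert [3] for general $k$. Lai, Liu, Li and Wang [8] approach (2) by replacing $A$ and $B$ with $f(|A|)$ and a rotated copy of $f(|B|)$, and then invoking Mirsky's inequality, which is the case $f(t)=t$. The rotation depends on the pair $A,B$.

For vectors, one substitution works for all pairs at once. A continuous concave $f$ as above is a mixture of the functions $t$ and $\min\{t,s\}$, and
$$2\min\{|x-y|,s\}=\|\mathbf 1_{[x,x+s]}-\mathbf 1_{[y,y+s]}\|_{L_1}.$$
Hence there is a map $\Phi$ with $\sum_if(|x_i-y_i|)=\|\Phi(x)-\Phi(y)\|_{L_1}$. In particular, every linear inequality valid for $\ell_1$ distances is valid for $\|x-y\|_p^p$.

We ask whether such a substitution exists for matrices. If it did, even up to a constant factor, the Schatten p-quasi-norm would inherit all metric inequalities of the nuclear norm.

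**Definition 1.1** *A penalty is a continuous even function $\phi:\mathbb M_n\to\mathbb R_+$ which vanishes exactly at $0$. For $1\le q<\infty$, its distortion $c_q(\mathbb M_n,\phi)$ is the infimum of the numbers $D$ such that every finite set $\mathcal X\subset\mathbb M_n$ admits a map $\Phi:\mathcal X\to S_q$ with*
$$\phi(X-Y)\le\|\Phi(X)-\Phi(Y)\|_q\le D\,\phi(X-Y),\qquad X,Y\in\mathcal X.\tag{3}$$

We call $\Phi$ a lift. It may be nonlinear, it may depend on $\mathcal X$, and its values may have any size. Our first result answers the question with the sharp order in $n$.

**Theorem 1.1** *There is an absolute constant $c>0$ such that for all $0<p<1$ and all $n$,*
$$c\,(1-p)^2\,n^{1-p/2}\le c_1(\mathbb M_n,\|\cdot\|_p^p)\le n^{1-p/2}.\tag{4}$$

The upper bound comes from replacing $\|X\|_p$ by the Frobenius norm $\|X\|_F$. So for fixed $p<1$, no lift does essentially better than one that ignores rank. For general concave penalties, the identity map is asymptotically the best lift.

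**Theorem 1.2** *Let $f:\mathbb R_+\to\mathbb R_+$ be continuous and concave, with $f(0)=0$ and $f\not\equiv0$. Put $\phi_f(X)=\sum_if(\sigma_i(X))$. Then*
$$\lim_{n\to\infty}c_1(\mathbb M_n,\phi_f)=\frac{f'(0)}{f'(\infty)}\in[1,\infty],\tag{5}$$
*where $f'(0)$ and $f'(\infty)$ are the limits of $f(t)/t$ at $0$ and at $\infty$.*

One might try to replace (1) by another penalty of degree less than one that does have a good lift. Such a penalty needs order $n^2$ Gaussian measurements to recover all rank one matrices, whereas (1) needs only $O(n)$ (cf. [14], [22]).

**Corollary 1.1** *Let $\phi$ be a penalty with $\phi(tX)=|t|^\theta\phi(X)$ for some $0<\theta<1$, and suppose $c_1(\mathbb M_n,\phi)<D$. Let $\mathcal A$ consist of $\ell$ independent standard Gaussian measurements, $1\le\ell<n^2$. Then the probability that every rank one $X_0$ minimizes $\phi$ on $\{X:\mathcal A(X)=\mathcal A(X_0)\}$ is at most*
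$$C D^3(1-\theta)^{-2}(\ell/n^2)^{\theta/2},$$
*where $C$ is an absolute constant.*

The vector substitution is a special case of a basic fact of metric geometry: for $p<q$, the snowflake $(L_p,\|x-y\|_p^{p/q})$ embeds isometrically into $L_q$ (see [11]). The next theorem shows that the noncommutative version fails for every $p\neq2$, whatever exponent is used.

**Theorem 1.3** *Let $0<p<\infty$, $1\le q<\infty$ and $0<\theta<1$. There is $c=c(p,q,\theta)>0$ such that for all $n$,*
$$c\,n^{\theta|1/p-1/2|}\le c_q(\mathbb M_n,\|\cdot\|_p^\theta)\le n^{\theta|1/p-1/2|}.\tag{6}$$

Finally, we allow distances to be deformed arbitrarily.

**Theorem 1.4** *Let $0<p<\infty$ and $1\le q<\infty$. Assume that $p<\min\{q,2\}$, or that $p>2$ and $p\ne q$. Let $\rho_-,\rho_+:\mathbb R_+\to\mathbb R_+$ be nondecreasing. Suppose that for every $n$, every finite $\mathcal X\subset\mathbb M_n$ admits a map $\Phi:\mathcal X\to S_q$ with*
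$$\rho_-(\|X-Y\|_p)\le\|\Phi(X)-\Phi(Y)\|_q\le\rho_+(\|X-Y\|_p),\qquad X,Y\in\mathcal X.\tag{7}$$
*Then $\rho_-(d)\le C\rho_+(\delta)$ for all $d,\delta>0$, where $C$ depends only on $q$.*

A coarse embedding satisfies (7) with $\rho_-(d)\to\infty$ as $d\to\infty$. A uniform embedding satisfies it with $\rho_+(0+)=0$ and $\rho_->0$ on $(0,\infty)$. Thus, in the stated range, $S_p$ has neither a coarse nor a uniform embedding into $S_q$. For example, $S_p$ with $p<1$ does not embed into $S_1$, and $S_1$ does not embed into any $S_q$ with $1<q<\infty$. All remaining exponents are covered by the following known result, so the classification is complete.

**Theorem 1.5** *Let $1\le q<\infty$. If $p=q$, $p=2$ or $q<p<2$, then $c_q(\mathbb M_n,\|\cdot\|_p)=1$ for all $n$.*

The nontrivial case rests on Junge's construction [7], which we recall in Appendix 5.1.

We next compare these statements with earlier work. The linear obstructions to placing Schatten classes inside commutative $L_q$ spaces are classical; see Gordon and Lewis [6] and Pisier [16]. Together with [1] and [18], they exclude uniform and coarse embeddings in the Hilbert case $q=2$. A quantitative form for the nuclear norm appears in [2].

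Mendel and Naor [12] proved that $L_p$ embeds coarsely or uniformly into $L_q$ exactly when $p\le\max\{q,2\}$. Their metric cotype also excludes embeddings of $S_p$ into $S_q$ when $q>1$ and $p>\max\{q,2\}$. That obstruction, like the metric $X_p$ inequalities of [13], is tested on diagonal matrices. It cannot give Theorem 1.4 for $p<q$, because diagonal matrices then do embed. To our knowledge, all cases $p<q$ with $p,q\ne2$ are new.

We use two further published results. Let $\mathcal L_q=L_q(\mu;S_q)$ for a probability measure $\mu$. From now on, $C$ denotes a constant depending only on $q$, which may change from line to line. The Mazur map is $\mathsf M(X)=U|X|^{q/2}$, where $X=U|X|$ is the polar decomposition. We apply it pointwise on $\mathcal L_q$.

**Theorem 1.6 (Ricard [19])** *For $1\le q<\infty$ and $\xi,\xi'$ in the unit ball of $\mathcal L_q$,*
$$\|\mathsf M\xi-\mathsf M\xi'\|_{\mathcal L_2}\le C\|\xi-\xi'\|_{\mathcal L_q}^{\min\{1,q/2\}},\qquad\|\xi-\xi'\|_{\mathcal L_q}\le C\|\mathsf M\xi-\mathsf M\xi'\|_{\mathcal L_2}^{\min\{1,2/q\}}.\tag{8}$$

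**Theorem 1.7 (Tomczak-Jaegermann [21]; Naor and Schechtman [13, §7])** *Let $1\le q<\infty$, $q_-=\min\{q,2\}$ and $q_+=\max\{q,2\}$. For $\xi_1,\dots,\xi_K\in\mathcal L_q$ and $S\subset[K]=\{1,\dots,K\}$, put $N(S)^q=\mathbb E\|\sum_{i\in S}\epsilon_i\xi_i\|^q$, where the $\epsilon_i$ are independent random signs. Then*
$$C^{-1}\Big(\sum_i\|\xi_i\|^{q_+}\Big)^{1/q_+}\le N([K])\le C\Big(\sum_i\|\xi_i\|^{q_-}\Big)^{1/q_-}.\tag{9}$$
*If $q\ge2$ and $1\le r\le K$, then also*
$$\binom Kr^{-1}\sum_{|S|=r}N(S)^q\le C\Big(\frac rK\sum_i\|\xi_i\|^q+\Big(\frac rK\Big)^{q/2}N([K])^q\Big).\tag{10}$$

Inequalities (9) and (10) are proved there for $S_q$. They pass to $\mathcal L_q$ by integration and Minkowski's inequality.

Our proof starts from the fact that a Gaussian matrix and a random rank one matrix have comparable characteristic functions but very different Schatten norms. A lift must therefore be almost constant in one of these two kinds of directions. We show that this makes it almost linear in the other kind, which is impossible for a snowflake.

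Several ingredients are borrowed. The comparison of the two random matrices goes back to [6] and [16], and averaging over translations goes back to [1]. Mazur maps were used to transport spectral gaps in [10] and [15]. The passage from small second differences to linearity is in the spirit of the linearity test of [4]. The new step is to apply the Mazur map to the increments of the lift, which are bounded even though the lift is not.

Section 2 contains the proofs of Theorems 1.1 and 1.2 and of Corollary 1.1. Theorems 1.3 and 1.4 are proved in §3, and §4 collects some remarks.

## 2 Proof of Theorems 1.1 and 1.2

Throughout, $G$ is a square matrix with independent standard Gaussian entries, and $Z=gh^\top$ with $g,h$ independent standard Gaussian vectors. We write $W_r$ for a sum of $r$ independent copies of $Z$. Their size is $n\times n$ unless stated otherwise. All random matrices and random linear maps below have finite moments of every order. We put
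$$\alpha=\min\{q/2,\,2/q\}.$$

Recall that the singular values of $G/\sqrt n$ follow the quarter circle law as $n\to\infty$, and that $\sigma_1(G)/\sqrt n$ is bounded in every $L_s$, $s<\infty$. Together with the law of large numbers, this gives, for fixed $p$ and $r$,
$$n^{-1/p-1/2}\|G\|_p\to a_p\in(0,\infty),\qquad n^{-1}\|W_r\|_p\to r^{1/p}\qquad\text{in every }L_s.\tag{11}$$

We now set up the averaging over translations. A *field* is a sequence $\Xi=(\Xi_R)_{R\ge1}$ of jointly measurable random functions $\mathbb M_n\to S_q$.

- A field is *bounded* if $\sup_{R,x}\|\Xi_R(x)\|_q\le\Lambda$ for a random variable $\Lambda\in L_q$.
- A field is *regular* if it is deterministic and $\|\Xi_R(x)-\Xi_R(y)\|_q\le\Lambda(1+\|x-y\|_F)$ for a constant $\Lambda$ and all $R,x,y$.

Let $Q_R=[-R,R]^{n\times n}$. On bounded fields define the seminorm
$$[\Xi]=\limsup_{R\to\infty}\Big(\frac1{|Q_R|}\int_{Q_R}\mathbb E\|\Xi_R(x)\|_q^q\,dx\Big)^{1/q}.\tag{12}$$

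For a random matrix $H$, let $T_H\Xi(x)=\Xi(x+H)$ and $\Delta_H=T_H-I$. These operators commute. If $\Psi$ is bounded or regular, then $\Delta_H\Psi$ is bounded.

Replacing $\Xi$ by $T_H\Xi$ changes the average in (12) by at most $\mathbb E\big(\Lambda^q|Q_R\triangle(Q_R+H)|/|Q_R|\big)$. This tends to zero by dominated convergence. Also $\Delta_{H+H'}=T_{H'}\Delta_H+\Delta_{H'}$. Hence, with no independence assumption,
$$[T_H\Xi]=[\Xi],\qquad[\Delta_H\Xi]\le2[\Xi],\qquad[\Delta_{H\pm H'}\Psi]\le[\Delta_H\Psi]+[\Delta_{H'}\Psi].\tag{13}$$
For a regular field $F$ we write $e(H)=[\Delta_HF]$. This number depends only on the law of $H$.

**Proposition 2.1** *(a) If $c_q(\mathbb M_n,\phi)<D$, there is a regular field such that, for every random matrix $H$,*
$$\|\phi(H)\|_{L_q}\le e(H)\le D\|\phi(H)\|_{L_q}.\tag{14}$$
*(b) If every finite subset of $\mathbb M_n$ admits a map satisfying (7), there is a regular field such that, for every $H$ and all $d,\delta>0$,*
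$$\rho_-(d)\,\mathbb P(\|H\|_p>d)^{1/q}\le e(H)\le\rho_+(\delta)\Big(1+\frac2\delta\big(\mathbb E\|H\|_p^q\big)^{1/q}\Big).\tag{15}$$

**Proof.** Let $\pi_R$ truncate each entry to $[-2R,2R]$ and round it down to a multiple of $1/R$. Its range is finite. Let $\Phi_R$ be a map on this range satisfying (3), respectively (7), and set $F_R=\Phi_R\circ\pi_R$.

We have $\|\pi_Rx-\pi_Ry\|_F\le\|x-y\|_F+n$. So the increments of $F_R$ over steps of length at most one are uniformly bounded. Subdividing segments shows that $F$ is regular.

For each fixed $H$, we have $\pi_R(x+H)-\pi_R(x)\to H$ uniformly in $x\in Q_R$. Fatou's lemma and dominated convergence give (14) and the left side of (15). For the right side of (15), divide the segment from $x$ to $x+H$ into $\lfloor2\|H\|_p/\delta\rfloor+1$ equal steps. For large $R$, each step has quasi-norm at most $\delta$ after rounding, so it changes $F_R$ by at most $\rho_+(\delta)$. ■

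The following inequality is the main tool of the paper. In this section we need only $\Psi=F$ and $L$ equal to the identity. The general form is used in §3.

**Theorem 2.1** *Let $\Psi$ be a bounded or regular field, and let $L:\mathbb M_K\to\mathbb M_n$ be a random linear map. Take $G$ and $Z$ of size $K\times K$, independent of $(\Psi,L)$, and put*
$$\beta(t)=[\Delta_{L(tG)}\Psi],\qquad\gamma(t)=[\Delta_{L(tZ)}\Psi].$$
*Then for all $t>0$ and all integers $J\ge0$,*
$$\beta(t)^\alpha\le\big(2^{-J}\beta(2^Jt)\big)^\alpha+C\sum_{j=0}^{J-1}\big(2^{-j}\gamma(2^jt)\big)^\alpha.\tag{16}$$

**Proof of Theorem 1.1.** Here $q=1$ and $\alpha=1/2$. Let $\phi$ be any penalty which is homogeneous of degree $\theta\in(0,1)$, and let $c_1(\mathbb M_n,\phi)<D$. By (14),
$$\beta(1)\ge\mathbb E\phi(G),\qquad2^{-J}\beta(2^J)\to0,\qquad\gamma(2^j)\le D\,2^{j\theta}\,\mathbb E\phi(Z).$$
Let $J\to\infty$ in (16), sum the geometric series and square. This gives
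$$\mathbb E\phi(G)\le CD(1-\theta)^{-2}\,\mathbb E\phi(Z).\tag{17}$$

Now take $\phi=\|\cdot\|_p^p$ and $\theta=p$. Since $Z$ has rank one and $\mathbb E\|Z\|_F^2=n^2$, we have $\mathbb E\phi(Z)\le n^p$. Let $\zeta$ be a uniformly chosen singular value of $G/\sqrt n$. Then $\mathbb E\zeta^2=1$ and $\mathbb E\zeta^4=2+1/n\le3$. The Paley–Zygmund inequality gives $\mathbb P(\zeta\ge1/2)\ge3/16$, so $\mathbb E\phi(G)\ge\frac3{32}n^{1+p/2}$. The lower bound in (4) follows from (17).

For the upper bound, we use Schoenberg's theorem [20]: for $0<\theta\le1$, the metric $\|X-Y\|_F^\theta$ embeds isometrically into $\ell_2$. The space $\ell_2$ sits isometrically in every $S_q$ as the matrices with a single column. It remains to note that $\|X\|_F^p\le\|X\|_p^p\le n^{1-p/2}\|X\|_F^p$. ■

To prove Theorem 2.1 we need two lemmas. The first controls second differences in independent directions.

**Lemma 2.1** *Let $\Psi$ and $L$ be as in Theorem 2.1, and let $H$ be a random $n\times n$ matrix. Let $A$ and $B$ be random $K\times K$ matrices, each independent of $(\Psi,L,H)$. Suppose that $B$ is distributed as $tG$ or as $tZ$, and that for some $\lambda\ge1$,*
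$$\mathbb E\langle Y,A\rangle^2\le\lambda^2t^2\|Y\|_F^2\qquad\text{for all }Y\in\mathbb M_K.$$
*Then*
$$[\Delta_{LA}\Delta_H\Psi]\le C\lambda\,[\Delta_H\Psi]^{1-\alpha}\,[\Delta_{LB}\Psi]^\alpha.\tag{18}$$

**Proof.** Fix $Y$ and put $s=t^2\|Y\|_F^2$. We have
$$\mathbb E\cos\langle Y,tG\rangle=e^{-s/2},\qquad\mathbb E\cos\langle Y,tZ\rangle=\prod_i\big(1+t^2\sigma_i^2(Y)\big)^{-1/2}.$$
Both are at most $(1+s)^{-1/2}\le1-\frac14\min\{1,s\}$. Also $\mathbb E(1-\cos\langle Y,A\rangle)\le\min\{2,\lambda^2s/2\}$. Therefore
$$\mathbb E(1-\cos\langle Y,A\rangle)\le8\lambda^2\,\mathbb E(1-\cos\langle Y,B\rangle).\tag{19}$$

Let $\Xi=\Delta_H\Psi$, with bound $\Lambda$, and let $\eta=\mathsf M(\Xi)$. Then $\eta$ takes values in the Hilbert space $S_2$, and $\|\eta_R(x)\|_2^2\le\Lambda^q$. Condition on $(\Psi,L,H)$ and apply Plancherel's theorem to $\mathbf 1_{Q_R}\eta_R$. At the frequency $k\in\mathbb M_n$, use (19) with $Y=L^*k$. We obtain
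$$\mathbb E\int_{\mathbb M_n}\|\Delta_{LA}(\mathbf 1_{Q_R}\eta_R)\|_2^2\le8\lambda^2\,\mathbb E\int_{\mathbb M_n}\|\Delta_{LB}(\mathbf 1_{Q_R}\eta_R)\|_2^2.$$
For any shift $V$, the integral $\int\|\Delta_V(\mathbf 1_{Q_R}\eta_R)\|_2^2$ differs from $\int_{Q_R}\|\Delta_V\eta_R\|_2^2$ by at most $4\Lambda^q|Q_R\triangle(Q_R-V)|$. The expectation of this error is $o(|Q_R|)$. Writing $[\cdot]_2$ for (12) with $q=2$, we conclude that
$$[\Delta_{LA}\eta]_2\le3\lambda[\Delta_{LB}\eta]_2.$$

If $[\Xi]=0$, then (18) follows from (13). Otherwise we may multiply $\Psi$ by a scalar so that $[\Xi]=1/2$. For large $R$, the function $\Xi_R$ and its translates by $LA$ and $LB$ then lie in the unit ball of $\mathcal L_q$. Here the measure is the product of the underlying probability and normalized Lebesgue measure on $Q_R$. The Mazur map commutes with translations, so the two inequalities in (8) give
$$[\Delta_{LA}\Xi]\le C\lambda[\Delta_{LB}\Xi]^\alpha.$$
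Finally, $[\Delta_{LB}\Xi]=[\Delta_H\Delta_{LB}\Psi]\le2[\Delta_{LB}\Psi]$ by (13). ■

**Lemma 2.2** *Let $0<a\le1$. Suppose that nonnegative functions $u,v$ satisfy*
$$2u(t)\le u(2t)+C\,u(t)^{1-a}v(t)^a\qquad\text{for all }t>0.\tag{20}$$
*Then $u(t)^a\le(2^{-J}u(2^Jt))^a+C\sum_{j<J}(2^{-j}v(2^jt))^a$ for all $t>0$ and $J\ge0$.*

**Proof.** We have $u(t)^a\le(u(2t)/2)^a+Cv(t)^a$. This is clear if $u(t)\le u(2t)/2$, and otherwise it follows on dividing (20) by $2u(t)^{1-a}$. Now iterate. ■

**Proof of Theorem 2.1.** We suppress $L$ from the subscripts. Let $G'$ be an independent copy of $G$. For $0\le s\le t$, the two matrices $\frac s2G\pm\sqrt{t^2-s^2/4}\,G'$ have the law of $tG$, and their sum is $sG$. Hence $\beta(s)\le2\beta(t)$ by (13).

Put $A=tG/2$ and $A'=tG'/2$. Apply the identity $\Delta_{U+V}=\Delta_U+\Delta_V+\Delta_U\Delta_V$ to $2A=(A+A')+(A-A')$, and then to $A\pm A'$. The result is
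$$\Delta_{2A}=2\Delta_A+\Delta_{A'}+\Delta_{-A'}+\mathcal R(A),$$
where
$$\mathcal R(A)=\Delta_A\Delta_{A'}+\Delta_A\Delta_{-A'}+\Delta_{A+A'}\Delta_{A-A'}.$$
Subtracting the same identity with $-A$ in place of $A$, we get
$$(\Delta_{2A}-\Delta_{-2A})\Psi-2(\Delta_A-\Delta_{-A})\Psi=\mathcal R(A)\Psi-\mathcal R(-A)\Psi.$$

By translation invariance, the two terms on the left have seminorms $\beta(2t)$ and $2\beta(t)$. The matrices $A+A'$ and $A-A'$ are independent. So each of the six terms on the right is a second difference in two independent Gaussian directions, whose entries have variance at most $t^2$. By Lemma 2.1 with $B=tZ$, each has seminorm at most $C\beta(t)^{1-\alpha}\gamma(t)^\alpha$. Thus
$$2\beta(t)\le\beta(2t)+C\beta(t)^{1-\alpha}\gamma(t)^\alpha,$$
and Lemma 2.2 gives (16). ■

**Proof of Theorem 1.2.** We have $f'(\infty)\|X\|_1\le\phi_f(X)\le f'(0)\|X\|_1$, which gives the upper bound in (5). The distortion is nondecreasing in $n$. Suppose that it is less than $D<\infty$ for all $n$. We must show that $f'(0)\le Df'(\infty)$.

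Let $\zeta$ have the quarter circle law, and put $m(\tau)=\mathbb Ef(\tau\zeta)$. For fixed $\tau>0$ and $t=\tau/\sqrt n$,
$$n^{-1}\mathbb E\phi_f(tG)\to m(\tau),\qquad\mathbb E\phi_f(tZ)\le f(\tau\sqrt n)\le\sqrt n\,f(\tau).$$
The second estimate uses Jensen's inequality and concavity. Insert (14) into (16), divide by $\sqrt n$, and let $n\to\infty$ with $J$ fixed. The terms involving $\gamma$ disappear, and we obtain
$$\frac{m(\tau)}\tau\le D\,\frac{m(2^J\tau)}{2^J\tau}.$$
As $J\to\infty$, the right side tends to $Df'(\infty)\mathbb E\zeta$. As $\tau\to0$, the left side increases to $f'(0)\mathbb E\zeta$. ■

**Proof of Corollary 1.1.** Applying (3) to three points gives $\phi(X+Y)\le D(\phi(X)+\phi(Y))$. Let $P$ be the orthogonal projection onto $(\ker\mathcal A)^\perp$, and take $Z$ independent of $\mathcal A$. On the event $\mathcal E$ in the statement, $\phi(Z)\le\phi(PZ)$, because $\mathcal A(PZ)=\mathcal A(Z)$. Hence
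$$\mathbb P(\mathcal E)\,\mathbb E\phi(Z)\le\mathbb E\phi(PZ).$$

By rotation invariance,
$$PZ=\nu Z+\sqrt{\nu(1-\nu)}\,\|Z\|_F\,U.$$
Here $U$ is uniform on the unit sphere of $Z^\perp$ given $Z$, and $\nu\in[0,1]$ is independent of $(Z,U)$ with mean $\ell/n^2$. The norm of $Z$ is independent of its direction, and hence of $U$. So Jensen's inequality gives
$$\mathbb E\phi(PZ)\le D(\ell/n^2)^{\theta/2}\big(\mathbb E\phi(Z)+n^\theta\,\mathbb E\phi(U)\big).$$

Take $G$ independent of $Z$. Its projection onto $Z^\perp$ is $G^\perp=G-\zeta Z/\|Z\|_F$, where $\zeta$ is standard normal and independent of $Z$. The direction of $G^\perp$ has the law of $U$, and its norm is an independent chi variable with $n^2-1$ degrees of freedom. Therefore
$$n^\theta\,\mathbb E\phi(U)\le C\,\mathbb E\phi(G^\perp)\le CD\big(\mathbb E\phi(G)+\mathbb E\phi(Z)\big).$$
Now use (17) and divide by $\mathbb E\phi(Z)>0$. ■

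## 3 Proof of Theorems 1.3 and 1.4

In this section $F$ is a regular field and $O_H=\Delta_H-\Delta_{-H}$. Note that $[O_HF]=e(2H)$ and $O_{-H}=-O_H$.

**Lemma 3.1** *Let $H_1,\dots,H_K$ be independent, with $\mathbb E\langle Y,H_i\rangle^2\le t^2\|Y\|_F^2$ for all $Y$ and $i$. Let $H=\sum_iH_i$, let $B$ be $tG$ or $tZ$, and put $E=K^2\max_ie(H_i)^{1-\alpha}e(B)^\alpha$. Then*
$$\Big[\Delta_HF-\sum_i\Delta_{H_i}F\Big]\le CE,\qquad\Big|\,e(2H)-\Big[\sum_iO_{H_i}F\Big]\Big|\le CE.\tag{21}$$

**Proof.** We have $\Delta_H-\sum_i\Delta_{H_i}=\sum_{i\ge2}\Delta_{H_i}\Delta_{H_1+\dots+H_{i-1}}$. Apply Lemma 2.1 and (13) to each term to get the first inequality. The second follows from the first, applied to $(H_i)$ and to $(-H_i)$. ■

For $p>2$, the Gaussian directions are the short ones. We therefore need Theorem 2.1 with the two kinds of directions exchanged. Its proof does not carry over, because the sum and the difference of two independent rank one matrices are not independent. Instead we apply Theorem 2.1 to an increment of $F$, along a random copy of $\mathbb M_K$ inside $\mathbb M_n$.

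**Theorem 3.1** *Let $\kappa=\alpha/((q+4)q_+)$. For $r\ge1$, put $u(t)=e(tW_r)$ and $v(t)=e(t\sqrt r\,G)$. Then for all $t>0$ and $J\ge0$,*
$$u(t)^\kappa\le\big(2^{-J}u(2^Jt)\big)^\kappa+C\sum_{j=0}^{J-1}\big(2^{-j}v(2^jt)\big)^\kappa.\tag{22}$$
*The constant does not depend on $n$ or $r$.*

**Proof.** By Lemma 2.2, it suffices to prove (20) with $a=\kappa$. Fix $t$ and write $u=u(t)$. We may assume $u>0$. Put $\varepsilon=(v(t)/u)^\alpha$. If $\varepsilon>4^{-(q+4)}$, then (20) holds trivially with a large enough constant. Otherwise, let $K\ge4$ be a power of two with
$$K^{q+4}\varepsilon\le1.\tag{23}$$

Let $U_1,\dots,U_K,V_1,\dots,V_K$ be independent $n\times r$ standard Gaussian matrices. Define
$$L(Y)=t\sum_{i,j}Y_{ij}U_iV_j^\top\quad(Y\in\mathbb M_K),\qquad H_i=tU_iV_i^\top,\qquad\Xi=\Delta_{L(I)}F.$$
Each $H_i$ has the law of $tW_r$, and $L(I)=\sum_iH_i$. So $[\Xi]\le Ku$. Let $\beta$ and $\gamma$ be the functions of Theorem 2.1 for the pair $(\Xi,L)$.

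*Step 1: rank one directions.* Let $a,b$ be independent standard Gaussian vectors in $\mathbb R^K$, independent of $L$. Let $s\ge1$ and $A=L(s\,ab^\top)$. Choose measurably an orthogonal matrix $O=O(a,b)$ whose first two columns span the plane of $a$ and $b$. Put
$$U_l'=\sum_iO_{il}U_i,\qquad V_l'=\sum_iO_{il}V_i.$$
These are again independent standard Gaussian matrices, and they are independent of $(a,b)$. We have $L(I)=H'+H''$, where
$$H'=t\sum_{l\le2}U_l'V_l'^\top,\qquad H''=t\sum_{l\ge3}U_l'V_l'^\top.$$

The matrix $A$ depends only on $a,b,U_1',U_2',V_1',V_2'$, so it is independent of $H''$. Moreover,
$$\mathbb E\langle Y,A\rangle^2=(sK)^2\,t^2r\,\|Y\|_F^2\qquad(Y\in\mathbb M_n).$$
Write $\Xi=T_{H''}\Delta_{H'}F+\Delta_{H''}F$. We estimate the first term by (13). For the second we use Lemma 2.1 in $\mathbb M_n$, with the identity map, $B=t\sqrt r\,G$ and $\lambda=sK$. Since $e(H')\le2u$ and $e(H'')\le Ku$, this gives
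$$\gamma(s)=[\Delta_A\Xi]\le4u+CsK^2\varepsilon u.$$
By (23), $\gamma(s)\le Cu$ for $1\le s\le K^{q+2}$.

*Step 2: Gaussian directions.* Put $s=K^{q+1}$, and apply (16) at the scale $s$ with $2^J=K$. We have $K^{-1}\beta(Ks)\le2K^{-1}[\Xi]\le2u$. By Step 1, the sum in (16) is at most $Cu^\alpha$. Hence $\beta(s)\le Cu$.

*Step 3: fixed directions.* Let $Y\in\mathbb M_K$ be deterministic, with $\|Y\|_F\le\sqrt K$. The total variation distance between the Gaussian laws $N(Y,s^2I)$ and $N(0,s^2I)$ is at most $\|Y\|_F/s\le K^{-q}$. So there is a coupling $(\Gamma,\Gamma')$ of two standard Gaussian $K\times K$ matrices, independent of $L$, such that
$$Y'=Y+s\Gamma-s\Gamma'$$
vanishes outside an event $\mathcal B$ of probability at most $K^{-q}$. This event is independent of $L$. Then $\Delta_{LY'}\Xi=\Delta_{LY'}(\mathbf 1_{\mathcal B}\Xi)$ has seminorm at most $2K^{-1}[\Xi]\le2u$. By (13),
$$[\Delta_{LY}\Xi]\le2\beta(s)+2u\le Cu.\tag{24}$$

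*Step 4: second differences in one direction.* Write $\Delta_i=\Delta_{H_i}$. For $S\subset[K]$, put $H_S=\sum_{i\in S}H_i$ and $D_S=\sum_{i\in S}\Delta_i$. Lemmas 3.1 and 2.1 give
$$[(\Delta_{H_S}-D_S)F]\le CK^2\varepsilon u,\qquad[\Delta_i\Delta_jF]\le C\varepsilon u\quad(i\ne j).$$
Combine these bounds with the identity
$$\Delta_{H_S}\Delta_{H_{[K]}}-D_SD_{[K]}=\Delta_{H_S}\big(\Delta_{H_{[K]}}-D_{[K]}\big)+D_{[K]}\big(\Delta_{H_S}-D_S\big).$$
We obtain
$$\Big[\Delta_{H_S}\Xi-\sum_{i\in S}\Delta_i^2F\Big]\le CK^3\varepsilon u\le Cu.$$

Now $H_S=L(Y)$ for a diagonal matrix $Y$ with entries $0$ and $1$. So (24) shows that $[\sum_{i\in S}\Delta_i^2F]\le Cu$ for every $S$. It follows that $[\sum_i\pm\Delta_i^2F]\le Cu$ for every choice of signs. For each $R$, the functions $\Delta_i^2F_R$ have equal norms in $\mathcal L_q$. The left side of (9) therefore yields
$$[\Delta_1^2F]\le CK^{-1/q_+}u.$$

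Since $\Delta_{2H_1}=2\Delta_1+\Delta_1^2$, we get $2u\le u(2t)+CK^{-1/q_+}u$. Take the largest $K$ allowed by (23), or let $K\to\infty$ if $\varepsilon=0$. This is (20) with $a=\kappa$. ■

**Proof of Theorem 1.3.** The upper bound follows from Schoenberg's theorem as before, by comparing $\|X\|_p$ with $\|X\|_F$.

For the lower bound, let $c_q(\mathbb M_n,\|\cdot\|_p^\theta)<D$, and take $F$ from Proposition 2.1(a). Put
$$g_n=n^{\theta(1/p+1/2)},\qquad z_n=n^\theta.$$
By (11) and (14), up to constants depending on $p,q,\theta$,
$$t^\theta g_n\lesssim e(tG)\lesssim Dt^\theta g_n,\qquad t^\theta z_n\lesssim e(tZ)\lesssim Dt^\theta z_n.$$
Take $t=1$ and let $J\to\infty$, using $\theta<1$. Inequality (16) gives $g_n\lesssim Dz_n$, and (22) with $r=1$ gives $z_n\lesssim Dg_n$. Together they prove (6). ■

**Proof of Theorem 1.4.** Fix $d,\delta>0$, and put $z=\rho_-(d)$ and $w=\rho_+(\delta)$. For each $n$, take $F$ from Proposition 2.1(b). If $w=0$, then (15) forces $z=0$, so assume $w>0$.

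We shall use the following observation. If the $H_i$ are independent and symmetrically distributed, then for each $R$ the $\mathcal L_q$ norm of $\sum_i\pm O_{H_i}F_R$ does not depend on the signs. So Theorem 1.7 applies to such sums directly.

*Case 1: $p<q_-$.* Put $t_n=n^{-1/p-1/2}$ and choose $\tau_0>d/a_p$. Since $p<2$, it follows from (11) and (15) that, for each fixed $\tau$ and all large $n$,
$$e(\tau t_nZ)\le2w,\qquad e(\tau_0t_nG)\ge z/2.$$
Thus for each fixed $J$ and all large $n$, (16) gives
$$(z/2)^\alpha\le\big(2^{-J}e(2^J\tau_0t_nG)\big)^\alpha+Cw^\alpha.\tag{25}$$

We show that the first term on the right can be made small. Fix $K$, and let $n$ run through the multiples of $K$. Split $G=G_1+\dots+G_K$ into blocks of $n/K$ rows, padded with zeros. Then $\|G_i\|_p\le(n/K)^{1/p}\sigma_1(G)$. With $H_i=\tau t_nG_i/2$, inequality (15) bounds both $e(H_i)$ and $e(2H_i)$ by
$$m(\tau)=w\big(1+C\tau K^{-1/p}/\delta\big).$$
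Apply (21) with $B=\tau t_nZ$, and then the right side of (9). For all large $n$,
$$e(\tau t_nG)\le CK^{1/q_-}m(\tau)+CK^2m(\tau)^{1-\alpha}w^\alpha.$$
Insert this into (25) with $\tau=2^J\tau_0$, and let $J\to\infty$. We obtain
$$(z/2)^\alpha\le\big(C\tau_0w\delta^{-1}K^{1/q_--1/p}\big)^\alpha+Cw^\alpha.$$
Since $p<q_-$, letting $K\to\infty$ gives $z\le Cw$.

*Case 2: $p>2$ and $p\ne q$.* Suppose that $z>C_0w$, where $C_0=C_0(q)$ is chosen below. Fix $r\ge1$ and $s\ge\max\{2d,\delta\}$. Write $s=2^Js_0$ with $J\ge0$ and $2d\le s_0r^{1/p}\le4d$.

Since $p>2$, we have $\|G\|_p/n\to0$ in $L_q$. By (11) and (15), for all large $n$,
$$e(s_0W_r/n)\ge z/2,\qquad e(2^js_0\sqrt r\,G/n)\le2w\quad(0\le j\le J).$$
So (22) gives $(z/2)^\kappa\le(2^{-J}e(sW_r/n))^\kappa+Cw^\kappa$. If $C_0$ is large enough, this implies $e(sW_r/n)\ge2^Jz/4$. Put $a=z/(16d)$ and $b=4w/\delta$. Using (15) for the upper bound, we have for all large $n$
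$$a\,s\,r^{1/p}\le e(sW_r/n)\le b\,s\,r^{1/p}.\tag{26}$$

Now fix $K$. Let $Z_1,\dots,Z_K$ be independent copies of $Z$, and put
$$H_i=\frac{sZ_i}{2n},\qquad N_r=\frac1s\Big[\sum_{i\le r}O_{H_i}F\Big].$$
Apply (21) with $B=sG/n$. For $r\le K$ and all large $n$,
$$|e(sW_r/n)-sN_r|\le CK^2(bs)^{1-\alpha}w^\alpha.$$
The right side is $o(s)$ as $s\to\infty$. Hence, choosing first $s$ and then $n$ large, we deduce from (26) that
$$\tfrac a2\,r^{1/p}\le N_r\le2b\,r^{1/p}\qquad(1\le r\le K).\tag{27}$$
Here $K$ is arbitrary, and $a,b>0$ do not depend on it.

If $q<p$, then $q_+<p$. The left side of (9) gives $N_K\ge C^{-1}K^{1/q_+}N_1$, which contradicts (27) for large $K$.

If $q>p$, we use (10). The $H_i$ are independent and identically distributed, so it gives $N_r\le C\big(r^{1/q}N_1+(r/K)^{1/2}N_K\big)$. By (27),
$$a\,r^{1/p}\le Cb\big(r^{1/q}+r^{1/2}K^{1/p-1/2}\big)\qquad\text{for all }r\le K.$$
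Letting $K\to\infty$ and then $r\to\infty$ gives a contradiction. Therefore $z\le C_0w$. ■

## 4 Remarks

**Remark 4.1 (Inequalities that do not transfer)** The nuclear norm distance arrays on a finite index set form a convex cone, because lifts can be combined by direct sums. Separating this cone from the arrays allowed by (3) gives a dual form of Theorem 1.1. Let $1<D<c(1-p)^2n^{1-p/2}$. Then there are weights $a_{ij},b_{ij}\ge0$, not all zero, such that
$$\sum_{i<j}a_{ij}\|Y_i-Y_j\|_1\le\sum_{i<j}b_{ij}\|Y_i-Y_j\|_1$$
for all matrices $Y_i$ of any common size, while some distinct $X_i\in\mathbb M_n$ satisfy
$$\sum_{i<j}a_{ij}\|X_i-X_j\|_p^p\ge D\sum_{i<j}b_{ij}\|X_i-X_j\|_p^p.$$
For vectors, the first inequality remains true with $\|\cdot\|_p^p$ in place of $\|\cdot\|_1$. So the passage from $p=1$ to $p<1$ in (2) does not extend to a general principle for matrices.

**Remark 4.2 (Rectangular matrices)** Theorems 1.1 and 1.3 hold for $m\times n$ matrices, with $\min\{m,n\}$ in place of $n$. The lower bounds follow by restricting to a square block, and the upper bounds use only the number of nonzero singular values.

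**Remark 4.3 (Other noncommutative targets)** The lower bound in Theorem 1.3 uses only (8) and the left side of (9). Both hold in the $L_q$ space of any von Neumann algebra (see [19] and [17]), so the bound holds for these targets too.

Marrakchi and de la Salle [9] proved that, for $p<q$, every affine isometric action $\pi$ on a commutative $L_p$ space yields an action $\pi'$ on an $L_q$ space with $\|\pi'_g(0)\|_q^q=\|\pi_g(0)\|_p^p$. The noncommutative version of this statement is false whenever $1\le p<q<\infty$ and $p\ne2$. Indeed, let $\pi$ be the translation action of $\mathbb M_n$ on $(\mathbb M_n,\|\cdot\|_p)$. An orbit of $\pi'$ would be an isometric copy of the $(p/q)$-snowflake, which is impossible for large $n$.

**Remark 4.4 (What is not covered)** Our proofs do not treat the rank function ($p=0$), which is discontinuous, or quasi-normed targets $S_q$ with $q<1$. We do not claim that the factor $(1-p)^2$ in (4) is optimal.

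## 5 Appendix

### 5.1 Proof of Theorem 1.5

For $p=q$, use the identity. For $p=2$, write the entries of a matrix in a single column.

Let $q<p<2$. We follow the idea of [7]. For $X\in\mathbb M_n$, the symmetric matrix
$$\tilde X=\begin{bmatrix}0&X\\X^\top&0\end{bmatrix}$$
has eigenvalues $\pm\sigma_i(X)$. Let $\tilde X^{(j)}$ act as $\tilde X$ on the $j$-th factor of $(\mathbb R^{2n})^{\otimes m}$. Let $\zeta_1,\dots,\zeta_m$ be independent standard symmetric $p$-stable variables. They lie in $L_q$ because $q<p$. Define a linear map into $\mathcal L_q$ by
$$\Phi_m(X)=(2n)^{-m/q}m^{-1/p}\sum_{j=1}^m\zeta_j\tilde X^{(j)}.$$

Let $\lambda_1,\dots,\lambda_m$ be independent, uniformly chosen eigenvalues of $\tilde X$. By stability and the law of large numbers,
$$\|\Phi_m(X)\|_{\mathcal L_q}^q=\mathbb E\Big|m^{-1/p}\sum_j\zeta_j\lambda_j\Big|^q=\mathbb E|\zeta_1|^q\;\mathbb E\Big(\frac1m\sum_j|\lambda_j|^p\Big)^{q/p}\longrightarrow\mathbb E|\zeta_1|^q\,n^{-q/p}\|X\|_p^q.$$
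Hence the distortion of $\Phi_m$ on any finite set tends to one.

Finally, finitely many elements of $\mathcal L_q$ can be approximated by simple functions on a common partition. Such functions embed isometrically into $S_q$ as weighted block diagonal matrices. ■
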